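# How Many Partition Updates Does Collision-Free Coverage Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Voronoi-based coverage control, collisions can be avoided by confining each agent to a shrunken copy of its cell until a server recomputes the partition. We ask how often the server must do so. We consider $M$ labeled agents of radius $\rho$ in the unit cube of dimension $D\ge2$, with central planning. The agents start at distance at least $\delta$ from each other, where $\delta$ lies between a large constant times $\rho$ and a small constant times $M^{-1/D}$. They must reach a given configuration with separation of order $M^{-1/D}$. We prove that the worst-case number of updates is
$$\Theta\big(\log M+M^{1/D}(\rho/\delta)^{D-1}\big).$$
We then consider evenly spread initial and final configurations, and require the coverage cost to be within a sufficiently large constant factor of its minimum at every update. Up to a factor $\log^2M$, the worst-case number becomes
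$$M^{2/(D(D+2))}+\big(M^{1+2/D}\rho^{D-1}\big)^{1/3}.$$
In particular, sufficiently small agents in the plane can always be redeployed in $O(\log M)$ updates, whereas every descent method needs order $M^{1/4}$ or more in the worst case.

**Index Terms:** Coverage control, collision avoidance, buffered Voronoi cells, communication complexity, multi-agent systems.

## I. Introduction

The Voronoi partition has two roles in coverage control. It assigns each point of the environment to an agent, and it gives each agent a region in which no collision can occur. The model predictive control (MPC) framework of Rickenbach, Köhler, Scampicchio, Zeilinger and Carron [1] uses both. A server computes the partition generated by the current setpoints. Each agent then steers to a new setpoint in its own cell, shrunk by a safety margin. The server recomputes the partition only when all agents pass a feasibility test.

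Every update therefore synchronizes the whole fleet. It is shown in [1] that the next update occurs after finite time, but the number of updates is not estimated. The cells of an evenly spread fleet have diameter of order $M^{-1/D}$, which suggests that order $M^{1/D}$ updates are needed to move agents across the environment. This guess can be wrong by an exponential factor. The purpose of this paper is to determine the correct number.

#### Related Work

Lloyd-type descent for coverage was developed in [2]. Shrunken, or buffered, cells are used for collision avoidance in [3], [4]. Triggered schemes [5], [6] reduce or regulate the rate of communication.

Bounds on the number of deployment rounds are known on a line, for particular distributed laws. They are essentially cubic in $M$ in [7], and essentially quadratic or linear in [8].

In motion planning, Demaine et al. [9] reconfigure well-separated labeled disks in time proportional to the largest displacement, by simulating mesh routing. Aloupis et al. [10] reconfigure modular robots in logarithmically many parallel moves. Neither model confines agents to Voronoi cells. Like [9], we use classical tools from permutation routing [11], [12]. We are not aware of earlier matching bounds for motion confined to Voronoi cells in dimension two or higher.

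#### Contributions

We work in a cube, with a central planner and with separation at least a large constant times the radius.

First, we determine the worst-case number of updates up to a constant factor, jointly in the number of agents, their radius and their initial separation (Theorem 1). The construction gathers the agents on a few parallel hyperplanes, where their cells become long and thin.

Second, we determine, up to a factor $\log^2M$, the worst-case number of updates between evenly spread configurations when the coverage cost must remain of optimal order (Theorem 2). The lower bound applies to every descent method, including the two-layers algorithm of [1] for a known density (Corollary 1).

Both upper bounds allow an arbitrary assignment of agents to targets. Both lower bounds hold even if the planner may choose the assignment.

#### Outline

Section II defines the problem and Section III introduces the elementary maneuvers. Sections IV and V treat deployment without and with a bound on the coverage cost. Section VI discusses the results. The proofs are in the Appendix.

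#### Notation

We write $\mathbb B_\rho$ for the closed Euclidean ball of radius $\rho$ about the origin, and $[n]=\{1,\dots,n\}$. A number is *dyadic* if it is an integer power of two. For dyadic $s$, an *$s$-cube* is a cube $sv+[0,s)^D$ with $v\in\mathbb Z^D$. When one axis is declared *vertical*, the corresponding coordinate is the *height*.

## II. Problem Formulation

### A. Cells and Updates

Let $\mathbb A=[0,1]^D$ with $D\ge2$, let $M\ge3$, and put $h=M^{-1/D}$. A configuration $p\in\mathbb A^M$ has Voronoi cells
$$\mathbb W_{p,i}=\{x\in\mathbb A:\|x-p_i\|\le\|x-p_j\|\ \text{for all } j\}.$$
It is *$\delta$-separated* if the open balls of radius $\delta/2$ about its points are disjoint and contained in $\mathbb A$.

Fix $\rho>0$. An *update* replaces a $2\rho$-separated configuration $p$ by any $p'$ such that $p_i'+\mathbb B_\rho\subset\mathbb W_{p,i}$ for all $i$. Equivalently, $p_i'\in[\rho,1-\rho]^D$ and
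$$\|p_i'-p_j\|^2-\|p_i'-p_i\|^2\ge2\rho\|p_i-p_j\|\qquad(j\ne i).\tag{1}$$
Then $p'$ is again $2\rho$-separated. A *schedule* is a finite sequence of updates.

This is the constraint on the positions of successive generating setpoints in [1, Sec. IV], with $\rho=r_{\max}+\epsilon$. A schedule remains valid if $\rho$ is decreased or if agents are deleted. We may therefore add *virtual agents* when constructing one.

*Remark 1.* If a schedule is planned with $\rho>r_{\max}+\epsilon$, then (1) holds strictly for the radius $r_{\max}+\epsilon$, so each configuration need only be reached approximately. Any local controller that converges to a prescribed admissible setpoint while staying in its buffered cell can thus execute the schedule with the same number of updates.

### B. Coverage and Deployment

For a continuous density $\phi>0$ on $\mathbb A$, the coverage cost and the covering radius are
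$$H(p)=\int_{\mathbb A}\min_i\|x-p_i\|^2\phi(x)\,dx,\qquad \operatorname{cov}(p)=\max_{x\in\mathbb A}\min_i\|x-p_i\|.$$
Fix $0<a\le1/(16\sqrt D)$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $D$, $a$, $\min\phi$ and $\max\phi$.

A configuration is *uniform* if it is $ah$-separated and $\operatorname{cov}(p)\le h/a$. Uniform configurations satisfy $H\le Ch^2$. Every configuration satisfies $H\ge ch^2$, because $M$ balls of radius $ch$ cover at most half of $\mathbb A$.

A configuration is *dispersed* if at most $M/3$ agents lie in $[0,1/2]^D$. Our lower bounds ask only that some dispersed configuration be reached.

*Remark 2.* These classes contain the natural targets. Minimizers of $H$ have mutual distances at least $ch$ and covering radius at most $Ch$ [13]. Since their points are centroids, they also keep distance $ch$ from the boundary, so they are uniform for small $a$. For constant $\phi$ they equidistribute [14, Thm. 7.5], and hence are dispersed for large $M$. The proofs do not use this remark.

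## III. Motion and Routing Framework

### A. Moving in Layers

The first lemma shows that a vertical move is never obstructed by agents at the same height.

**Lemma 1.** *Let $p$ be $2\rho$-separated. Inequality (1) holds for the ordered pair $(i,j)$ in each of the following cases:*

- *(a) $\|p_i'-p_i\|\le\|p_i-p_j\|/2-\rho$.*
- *(b) Agent $i$ moves vertically, and $i,j$ have the same height.*
- *(c) Agent $i$ moves vertically, the heights of $i,j$ differ by $g\ge2\rho$, and the signed advance of $i$ towards the height of $j$ is at most $g/2-\rho$.*

Fix a dyadic mesh $\gamma\in[32\rho,1]$. *Sites* are the centers of the $\gamma$-cubes in $\mathbb A$, and a *column* is a vertical line of sites. If $\gamma\le\delta/(8\sqrt D)$, a $\delta$-separated configuration can be *rounded* to the sites of its $\gamma$-cubes in one update, and restored in one update. Indeed, displacements are at most $\delta/16$ and mutual distances at least $7\delta/8$, so Lemma 1(a) applies.

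Choose $L$ horizontal vectors, called *lanes*, of norm at most $\gamma/8$ and at mutual distance at least $16\rho$. Taking them from a lattice, we can make $L$ a power of two with
$$L\ge\max\{1,\ c(\gamma/\rho)^{D-1}\}.\tag{2}$$
A *track* is the vertical line through a column, translated by a lane. Distinct tracks are at least $16\rho$ apart. By Lemma 1(a), agents on distinct sites can enter arbitrary lanes in one update. Likewise, they can leave their lanes in one update if this puts them on distinct sites.

A *layer* is the set of all agents at one height.

**Lemma 2.** *Suppose that the agents occupy distinct points on tracks, in layers at heights $\rho\le z_1<\dots<z_m\le1-\rho$ with gaps at least $2\rho$.*

- *(Release) In one update, each agent of layer $k$ can move vertically to any height in*
$$I_k=\Big[\tfrac{z_{k-1}+z_k}2+\rho,\ \tfrac{z_k+z_{k+1}}2-\rho\Big],$$
*where the two outermost endpoints are read as $\rho$ and $1-\rho$.*
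- *(Merge) Let the gaps be at least $\gamma$. Take disjoint pairs of consecutive layers, such that the two layers of a pair share no track. Two updates merge every pair at its mid-height.*
- *(Spread) If $m\le1/\gamma$, then $4m$ updates move layer $k$ vertically to height $(k-\frac12)/m$, for all $k$.*
- *(Exchange) Let all gaps equal $g\ge\gamma$, and take disjoint pairs of consecutive layers. In five updates, any set of agents can switch to the other layer of their pair and end on their original tracks, provided that the final positions are distinct.*

### B. Permutation Routing

We use three classical facts [11], [12].

**(R1)** If two maps $\alpha,\beta:X\to Y$ between finite sets have all fibers of size $k$, then $X$ can be colored with $k$ colors so that both maps are bijective on every color class. This is König's edge-coloring theorem.

**(R2)** Every permutation of $[n]^D$ is a product of $2D-1$ permutations, each changing only one coordinate, in the order $1,\dots,D,\dots,1$.

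**(R3)** Odd–even transposition sort orders $m$ items in $m$ rounds. Each round compares, and possibly swaps, disjoint adjacent pairs. The pairs do not depend on the input.

A *rearrangement* moves the agents from distinct sites to distinct sites.

**Lemma 3.** *Let $n\ge2$ be a power of two with $n\gamma\le1$. Every rearrangement that keeps each agent in its $n\gamma$-cube can be realized in $O(\log n+n/L)$ updates.*

## IV. Deployment Without a Cost Bound

Suppose first that all agents are on different tracks. Repeated merging brings them to one layer in $O(\log M)$ updates, and a single release then gives each agent any desired height. Repeating this for each axis solves the problem.

Agents of larger radius do not fit in one layer. They must be kept in several layers, and these have to pass through each other. Algorithm 1 does this, with parameters specified in Appendix B.

> **Algorithm 1: Layered deployment**
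>
> 1. Round the initial and final configurations to sites. Add virtual agents until there are $n^D$, with $n$ of order $M^{1/D}$.
> 2. Declare each axis vertical in turn, and do the following.
>    - Rearrange within $n\gamma$-cubes and assign lanes, so that large groups of consecutive layers share no track.
>    - Merge the agents into $\max\{1,n/L\}$ layers, and spread these evenly.
>    - Sort by target height using exchanges.
>    - Release the agents to their target heights and leave the lanes.
> 3. Rearrange within $n\gamma$-cubes and undo the rounding.

**Theorem 1.** *Let $512\sqrt D\,\rho\le\delta\le ah$, and put $\kappa=M^{1/D}(\rho/\delta)^{D-1}$.*

- *(a) For every $\delta$-separated $p$ and every $ah$-separated $q$, there is a schedule from $p$ to $q$ with at most $C(\log M+\kappa)$ updates.*
- *(b) There is a $\delta$-separated $p$, uniform if $\delta=ah$, from which every schedule to a dispersed configuration has at least $c(\log M+\kappa)$ updates.*

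Configurations that are both uniform and dispersed exist (Appendix B), so the two bounds match. Between uniform configurations the worst case is $\Theta(\log M+M\rho^{D-1})$. Up to a constant, the second term is the total cross-section of the fleet.

The assumption $D\ge2$ is essential. On an interval the total displacement in one update is at most one, so even point agents can need order $M$ updates.

## V. Deployment With a Cost Bound

Algorithm 1 temporarily empties most of the environment. We now require $H=O(h^2)$ at every configuration of the schedule.

The following estimate explains the exponents. A step of length $R$ ends at the center of an empty ball of radius $R$, which contributes order $R^{D+2}$ to $H$. Only about $h^2/R^{D+2}$ such holes can be present, and each can receive about $(R/\rho)^{D-1}$ agents per update. The first constraint gives $R\lesssim h^{2/(D+2)}$. Serving all $M$ agents at once gives $R^3\lesssim h^2/(M\rho^{D-1})$.

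To approach these limits, we need to open holes while distant agents stay almost still.

**Lemma 4.** *Let $R=n\gamma$, where $2\le n\le L$ is a power of two. Let $\mathcal Q$ be a family of cubes of side $R$ in $\mathbb A$ that are unions of $\gamma$-cubes and differ by translations in $R\mathbb Z^D$. Consider a rearrangement that keeps the agents of each cube in that cube and fixes all other agents.*

*It can be realized in $O(\log^2(R/\rho))$ updates. Throughout, each agent stays within $CR$ of its initial site, and within $\gamma$ if that site is farther than $2R$ from $\bigcup\mathcal Q$.*

Algorithm 2 uses this lemma to carry dense groups of agents through a background of *sentinels*, which maintain coverage.

> **Algorithm 2: Deployment with maintained coverage**
>
> Repeat the following for three successive choices of sentinels.
>
> 1. For increasing dyadic $s$, up to a scale $\sigma$, collect the other agents of each $s$-cube in a small depot at its corner.
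> 2. Route these agents between the depots of the $\sigma$-cubes.
> 3. Distribute them to their destinations by a reversed collection.

**Theorem 2.** *There is a constant $K=K(D,a)$ such that the following holds for $\rho\le h/K$. Put*
$$\tau=M^{2/(D(D+2))}+\big(M^{1+2/D}\rho^{D-1}\big)^{1/3}.$$

- *(a) From any uniform configuration to any other, there is a schedule with at most $C\tau\log^2M$ updates along which $H\le Ch^2$.*
- *(b) There is a uniform $p$ such that, for every $\Lambda\ge1$, every schedule from $p$ to a dispersed configuration along which $H\le\Lambda h^2$ has at least $c\Lambda^{-1/3}\tau$ updates.*

**Corollary 1.** *Under the assumptions of Theorem 2, start from the configuration in part (b). Every schedule along which $H$ does not increase needs at least $c\tau$ updates to reach a dispersed configuration. This includes the generating setpoints of the two-layers algorithm for a known density [1, Algorithm 1].*

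## VI. Discussion and Conclusions

For uniform initial and final configurations in the plane, the worst-case orders are as follows.

| Radius $\rho$ | No cost bound | $H=O(1/M)$, up to a factor $\log^2M$ |
|---|---|---|
| at most $M^{-5/4}$ | $\log M$ | $M^{1/4}$ |
| $M^{-1}$ | $\log M$ | $M^{1/3}$ |
| $M^{-3/4}$ | $M^{1/4}$ | $M^{5/12}$ |
| $M^{-1/2}/K$ | $M^{1/2}$ | $M^{1/2}$ |

For small agents, confinement to Voronoi cells costs only logarithmically many updates. A polynomial number becomes necessary when coverage must be maintained during the maneuver, and any descent rule imposes this on a uniform start.

The results count synchronizations. They do not bound travel time or energy, and the constants have not been optimized for small fleets. We have not treated general polytopes or initial separations close to $2\rho$. It also remains open whether the factor $\log^2M$ can be removed, and whether a descent method can attain the bound of Corollary 1.

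## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* For (a), the ball of radius $\|p_i-p_j\|/2$ about $p_i$ lies on the same side of the bisector as $p_i$.

Let $u$ be the horizontal distance between the agents. In case (b), inequality (1) reads $u^2\ge2\rho u$, which holds by separation. In case (c), let $t$ be the signed advance. The left side of (1) is
$$u^2+g^2-2gt\ge u^2+2\rho g,$$
and the right side is $2\rho\sqrt{u^2+g^2}\le2\rho g+\rho u^2/g\le 2\rho g+u^2$. ∎

*Proof of Lemma 2.* Tracks are at least $3\gamma/8\ge12\rho$ from the side walls, so these walls never interfere.

*Release.* This follows from Lemma 1(b) and (c).

*Merge.* Release each pair to its mid-height $\pm\rho$. All mutual distances are then at least $16\rho$, and Lemma 1(a) permits the remaining step of length $\rho$. The gaps between the resulting layers are still at least $\gamma$.

*Spread.* Put $y_k=(k-\frac12)/m$. In each update, move layer $k$ to the point of $I_k$ nearest to $y_k$. The gaps stay at least $2\rho$. Let $e=\max_k|z_k-y_k|$. For $k<m$, the upper endpoint of $I_k$ is at least
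$$y_k+\tfrac1{2m}-e-\rho\ \ge\ y_k-\big(e-\tfrac1{4m}\big).$$
For $k=m$ it is at least $y_m$. Symmetric bounds hold for the lower endpoints. The new error is therefore at most $\max\{0,e-1/(4m)\}$. Initially $e\le1$.

*Exchange.* Translate the upper layer of every pair by a common horizontal vector of length $4\rho$, using Lemma 1(a). Merge the pairs as above. Mutual distances are now at least $4\rho$, which still permits the last step of length $\rho$.

A merged layer is at least $3g/2$ from its neighbors, and $g/2\le3g/4-\rho$. One release therefore sends each agent to the desired one of the two original heights. Agents at equal heights now come from different tracks, so all distances are at least $12\rho$. By Lemma 1(a), the translated agents can return to their tracks. ∎

*Proof of Lemma 3.* Call the $n\gamma$-cubes *blocks*. Fill all empty sites with virtual agents and extend the rearrangement to a permutation of each block. By (R2), we may assume that it changes only heights.

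Put $\ell=\min\{L,n\}$ and $m=n/\ell$. Cut $\mathbb A$ into horizontal slabs of thickness $\ell\gamma$. In each column of each block, apply (R1) to the maps giving the initial and final slab of an agent, and use the $\ell$ colors as lanes. Within a block, each used track then carries one agent from each slab and one agent destined for each slab.

No two agents of a slab share a track. Hence $\log_2\ell$ rounds of merging bring each slab to one layer at its mid-height. By (R3), $m$ exchanges sort all tracks of all blocks by destination slab. Release the agents to their final heights, which are at least $\gamma/2$ from the slab boundaries, and leave the lanes. ∎

### B. Proof of Theorem 1

#### 1) Upper Bound

Let $\gamma$ and $1/n$ be the largest dyadic numbers not exceeding $\delta/(8\sqrt D)$ and $ah/(8\sqrt D)$, respectively. Then $32\rho\le\gamma\le1/n$ and $n\le CM^{1/D}$. By (2), $n/L\le C\kappa$.

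Round $p$ and $q$ to sites. Each $(1/n)$-cube contains at most one target. Add virtual agents on unused sites, and choose their target sites so that each $(1/n)$-cube contains exactly one target. There are now $n^D$ agents. Call the $n\gamma$-cubes blocks, and put $\ell=\min\{L,n\}$ and $m=n/\ell$.

We claim that $O(\log n+m)$ updates bring each agent to a site at its target height, without changing the horizontal coordinates of its block. Applying the claim to each axis in turn puts every agent in the block of its target. Lemma 3 and the reversal of the rounding then finish the proof of (a).

*Ranking.* Order the agents by the height of their block, breaking ties arbitrarily. Put $\alpha=1$ on the first $n^{D-1}$ agents, $\alpha=2$ on the next $n^{D-1}$, and so on. Let $\beta(i)\in[n]$ index the horizontal slab of thickness $1/n$ that contains the target of $i$.

Both maps have fibers of size $n^{D-1}$. Thus (R1) gives a coloring $\chi$ with values in $[n]^{D-1}$ such that $\alpha$ and $\beta$ are bijective on each color class. By Lemma 3, move agent $i$ to the site with index $(\chi(i),\alpha(i))$ within its block. These sites are distinct. Afterwards:

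- if $\alpha(i)<\alpha(j)$, then $i$ is strictly lower than $j$;
- agents of different colors are in different columns.

*Lanes.* Put $\bar\alpha=\lceil\alpha/\ell\rceil$ and $\bar\beta=\lceil\beta/\ell\rceil$. Within each color class, apply (R1) to these two maps to obtain lanes $\lambda(i)\in[\ell]$, and let the agents enter them. Call $(\chi(i),\lambda(i))$ the *type* of $i$. Agents of different types are on different tracks. On each type, $\bar\alpha$ and $\bar\beta$ are bijections onto $[m]$.

*Merging and spreading.* The agents with a given value of $\bar\alpha$ form a set of at most $n^D$ consecutive layers. They have distinct types, and hence distinct tracks. After $D\log_2n$ rounds of merging there are $m$ layers, each containing one agent of every type. Spread them to the heights $(k-\frac12)/m$.

*Sorting.* Sort each type by $\bar\beta$, using (R3) and $m$ exchanges. Every layer retains one agent of each type, so the condition for an exchange is satisfied.

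*Releasing.* Agent $i$ is now in layer $k=\bar\beta(i)$. Its target height is the height of a site and lies in $((k-1)/m,k/m)$, so it belongs to $I_k$. Release all agents to their target heights. Two agents in the same column have the same color, hence different values of $\beta$ and different heights. They can therefore leave their lanes. This proves the claim.

#### 2) A Hard Initial Configuration

Let $n_0=\lfloor(M/2)^{1/D}\rfloor$. Divide $\mathbb A$ into $n_0^D$ equal cubes and place one agent at each center.

Put $R_0=4\delta/h\le1/4$. The cube $[0,R_0]^D$ contains at least $3^DM$ full cells of the lattice $\delta\mathbb Z^D$. Each agent already placed is at distance less than $\delta$ from at most $2^D$ of their centers, so at least $M$ centers remain available. Place the other agents, of which there are at least $M/2$, on available centers.

The resulting configuration $p$ is $\delta$-separated, and $\operatorname{cov}(p)\le\sqrt D/(2n_0)\le2\sqrt D\,h$. For $\delta=ah$ it is uniform. Its reflection through the center of $\mathbb A$ is then uniform and dispersed, since $\lceil n_0/2\rceil^D\le M/3$.

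In any schedule from $p$ to a dispersed configuration,
$$\text{at least }M/6\text{ agents start in }[0,R_0]^D\text{ and end outside }[0,1/2]^D.\tag{3}$$

#### 3) Lower Bound

Since $p_i'\in\mathbb W_{p,i}$, every step has length at most $\operatorname{cov}(p)$. It follows that $\operatorname{cov}(p')\le2\operatorname{cov}(p)$. In $T$ updates an agent therefore travels at most $2^T\cdot2\sqrt D\,h$. By (3), this is at least $1/4$. Together with $T\ge1$, we obtain $T\ge c\log M$.

Next, both $p_i+\mathbb B_\rho$ and $p_i'+\mathbb B_\rho$ lie in the convex cell $\mathbb W_{p,i}$. The cylinders of radius $\rho$ around the segments $[p_i,p_i']$ thus have disjoint interiors. For every convex set $E$,
$$\sum_i\operatorname{length}\big([p_i,p_i']\cap E\big)\le C\rho^{1-D}\operatorname{vol}(E+\mathbb B_\rho).\tag{4}$$
Take $E=[0,2R_0]^D$. The polygonal path of each agent in (3) has length at least $R_0$ inside $E$. Summing (4) over the updates gives $MR_0/6\le CT\rho^{1-D}R_0^D$. Hence
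$$T\ge cM(\rho/R_0)^{D-1}\ge c\kappa .$$
Averaging the two lower bounds proves (b). ∎

### C. Proof of Lemma 4

Fill the cubes of $\mathcal Q$ with virtual agents and extend the rearrangement to a permutation of each cube. By (R2), it suffices to treat a permutation that changes only heights.

The cubes lie in disjoint horizontal slabs of thickness $R$. Agents outside these slabs stay still. Inside a slab, give each of the $n\le L$ layers of sites its own lane, and let all agents of the slab enter their lanes. No two agents of a slab share a track. Each agent will stay between the lowest and highest site heights of its slab, so all mutual distances remain at least $16\rho$.

#### 1) Intermediate Configurations

Put $J=\log_2n$ and $r_k=2R-2^{k+1}\gamma$ for $0\le k\le J$. Let $d_i$ be the distance from the site of agent $i$ to the cubes of $\mathcal Q$ in its slab. Within a slab, this is a 1-Lipschitz function of the column. The *level* $k_i$ is the largest $k$ with $d_i\le r_k$, or zero if there is none. Agents inside the cubes have level $J$.

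Divide each slab into *$k$-slabs* of thickness $2^k\gamma$. In the configuration $P_k$, agent $i$ is on its track at the mid-height of the $\min\{k,k_i\}$-slab containing its initial site. Define $P_k'$ in the same way from the final sites. Only agents of level $J$ change site, so $P_J=P_J'$. We pass through
$$P_0,\ P_1,\ \dots,\ P_J=P_J',\ \dots,\ P_1',\ P_0'$$
and then leave the lanes.

#### 2) One Transition

Consider a transition between indices $k-1$ and $k$, in either direction. Only agents of level at least $k$ move. Let $i$ be one of them, let $\zeta$ be the mid-height of its $k$-slab, and put $t=2^{k-2}\gamma\ge16\rho$. Agent $i$ moves vertically and monotonically between $\zeta$ and one of $\zeta\pm t$. We check (1) for three kinds of agents $j$.

*Agent $j$ is outside this $k$-slab.* By symmetry, let its height be $\zeta+G$ with $G\ge2t+\gamma/2$. If $i$ steps from $\zeta+u$ to $\zeta+u'$, Lemma 1(c) requires $2u'-u\le G-2\rho$. Both $u$ and $u'$ lie in $[0,t]$, or both lie in $[-t,0]$. Hence $2u'-u\le2t$, and the condition holds.

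*Agent $j$ is in this $k$-slab and $k_j\le k-2$.* Then $d_j-d_i>r_{k-1}-r_k=4t$. The two tracks are more than $4t-\gamma/4\ge2t+2\rho$ apart, so Lemma 1(a) applies.

*Agent $j$ is in this $k$-slab and $k_j\ge k-1$.* Such an agent either moves in this transition or rests at height $\zeta\pm t$. We choose the steps as follows.

For the inward transition, the moving agents go to $\zeta\pm\rho$ by Lemma 1(b) and (c), and then to $\zeta$ by Lemma 1(a).

For the outward transition, let $e$ be their common remaining distance, initially $t$. While $e>3\rho$, each advances by $e/2-\rho$. Lemma 1(c) covers the resting agents, and Lemma 1(b) covers moving agents at the same height. After the first step, the upward and downward groups are at least $t-2\rho\ge2\rho$ apart and move away from each other, so Lemma 1(c) covers these pairs too. Each step halves $e-2\rho$. Once $e\le3\rho$, Lemma 1(a) permits the final step.

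#### 3) Conclusion

There are $2J$ transitions, each with $O(\log(R/\rho))$ updates. Agents of a cube stay within $\gamma/8$ of that cube. Every other agent stays within $R+\gamma$ of its site and returns to it after each factor in (R2). Agents farther than $2R$ from $\bigcup\mathcal Q$ at most enter and leave a lane. ∎

### D. Proof of Theorem 2 and Corollary 1

Note that $\tau=h^{-2/(D+2)}+(\rho^{D-1}/h^{D+2})^{1/3}$.

#### 1) Lower Bound

Put $B=\Lambda h^2$, and consider an update $p\to p'$ with $H(p)\le B$. The function $f(x)=\min_j\|x-p_j\|$ is 1-Lipschitz, and $f(p_i')$ equals the length of the step of agent $i$.

For $0<u\le\sqrt D$, partition $\mathbb A$ into equal cubes with diameter between $u/4$ and $u/2$. If a step of length at least $u$ ends in one of them, then $f\ge u/2$ on that cube, which contributes at least $cu^{D+2}$ to $H(p)$. There are therefore at most $CB/u^{D+2}$ such cubes. In particular, every step has length at most $CB^{1/(D+2)}$.

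Let $u\ge\rho$. The steps with length in $[u,2u)$ that end in a given cube lie in a ball of radius $3u$. By (4), their total length is at most $Cu^D\rho^{1-D}$. All steps with length in $[u,2u)$ thus have total length at most $CBu^{-2}\rho^{1-D}$.

Put $u_0=(B/(M\rho^{D-1}))^{1/3}$. Then $u_0\ge\rho$, because $\rho\le h$. Summing over $u=2^ku_0$, $k\ge0$, and adding the steps shorter than $u_0$, we find
$$\sum_i\|p_i'-p_i\|\le Mu_0+CBu_0^{-2}\rho^{1-D}\le CMu_0.$$
Now start from the configuration of Appendix B with $\delta=ah$. By (3), the total distance traveled is at least $M/24$. Hence
$$T\ge c\max\{B^{-1/(D+2)},u_0^{-1}\}\ge c\Lambda^{-1/3}\tau,$$
which proves (b).

#### 2) Parameters for the Upper Bound

If $4h/a>1$, then $M$ is bounded and Theorem 1 proves (a). Assume $4h/a\le1$. We may also assume $\rho\ge M^{-2}/K$, since increasing $\rho$ to this value adds at most one to $\tau$.

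Let $\eta$ be dyadic with $h/2<\eta\le h$. Choose an integer $C_0=C_0(D,a)$ such that every $ah$-separated configuration has fewer than $C_0$ agents in each $\eta$-cube.

For dyadic $s\in[\eta,1]$, let $R_s$ be the largest dyadic number not exceeding $(\eta^2s^D)^{1/(D+2)}$. Then $\eta\le R_s\le s$, $R_s\le R_{2s}\le2R_s$, and
$$\tfrac12(\eta/s)^{2/(D+2)}\le R_s/s\le(\eta/s)^{2/(D+2)},\qquad s^{-D}R_s^{D+2}\le\eta^2.\tag{5}$$

We choose a small dyadic constant $c_1$, then a small constant $c_2$, and finally a large $K$. Let $\sigma$ be the largest dyadic $s\in[\eta,1]$ with
$$\rho^{D-1}R_s^3\le c_2\eta^{D+2}.$$
The value $s=\eta$ qualifies when $K$ is large. Either $\sigma=1$, or the inequality fails at $2\sigma$. In both cases $1/R_\sigma\le C\tau$.

Set $\gamma=c_1\eta R_\sigma/\sigma$. For $s\le\sigma$, (5) gives $R_s/(2\gamma)\ge s/(4c_1\eta)$. Choose $c_1$ so small that $\gamma\le ah/(8\sqrt D)$ and
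$$\text{every }(R_s/2)\text{-cube has at least }3C_0(s/\eta)^D\text{ sites}\qquad(\eta\le s\le\sigma).\tag{6}$$
Since $\eta^2\sigma^D\le(2R_\sigma)^{D+2}$,
$$\frac{\gamma^D}{R_\sigma}\ge\frac{c_1^D\eta^{D+2}}{2^{D+2}R_\sigma^3}\ge\frac{c_1^D}{2^{D+2}c_2}\,\rho^{D-1}.$$
For small $c_2$, the ratio $(\gamma/\rho)^{D-1}$ is therefore at least any prescribed constant times $R_\sigma/\gamma\ge1$. We thus obtain $\gamma\ge32\rho$ and, by (2), $L\ge R_\sigma/\gamma$.

An *operation at scale $s\le\sigma$* is a rearrangement as in Lemma 4, with $R=R_s$ and at most $s^{-D}$ cubes. It takes $O(\log^2M)$ updates. The inverse rearrangement is also an operation.

Suppose that $\operatorname{cov}\le Ch$ before an operation. During it, every point farther than $2R_s+Ch$ from the cubes has an agent within distance $O(h)$. The remaining points have total volume $O(s^{-D}R_s^D)$, and each has an agent within distance $O(R_s)$. By (5), throughout the operation,
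$$H\le C\big(h^2+s^{-D}R_s^{D+2}\big)\le Ch^2.\tag{7}$$

#### 3) Transport With Fixed Sentinels

**Claim.** *Let $P,P'$ be configurations on distinct sites, each with at most $C_0$ agents per $\eta$-cube. Suppose that they agree on a set $S$ of agents. Then $O(1/R_\sigma)$ operations, each fixing the sites of the agents in $S$, transform $P$ into $P'$.*

*Proof.* Call the agents outside $S$ *free*. At scale $s$, call the $(R_s/2)$-cubes *bins*. The *depot* of an $s$-cube is the bin at the corner where all coordinates are smallest.

Two bins with a common face lie in a cube of side $R_s$ made of bins. This cube can be chosen inside the $s$-cube, or pair of $s$-cubes, that contains the two bins. One operation can therefore transfer free agents from one bin to the other. It can do so simultaneously in any translates of this arrangement by $s\mathbb Z^D$ within $\mathbb A$.

Below, a bin never holds more than $2C_0(s/\eta)^D$ free agents and $C_0(s/\eta)^D$ agents of $S$. By (6), there is always room for the transfer.

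*Collection.* One operation at scale $\eta$ moves the free agents of every $\eta$-cube into its depot. Suppose that collection is complete at scale $s/2$. The depots of the $2^D$ subcubes of an $s$-cube each lie in one bin of scale $s$. A fixed walk through $O(s/R_s)$ adjacent bins visits them all and ends at the depot of the $s$-cube. Carry the free agents along this walk, in all $s$-cubes at once. By (5), the number of operations up to scale $\sigma$ is at most
$$C\sum_{\eta\le s\le\sigma}s/R_s\le C\sigma/R_\sigma,$$
where the sum is over dyadic $s$. Apply the same procedure to $P'$. Since operations can be inverted, it remains to connect the two collected configurations.

*Routing.* Each $\sigma$-cube is the origin of at most $N=C_0(\sigma/\eta)^D$ free agents and the destination of at most $N$. Add fictitious items so that all these numbers equal $N$. By (R1), the items split into $N$ permutations of the grid of $\sigma$-cubes.

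By (R2) and (R3), all these permutations can be realized by swaps along one common sequence of $(2D-1)/\sigma$ matchings. Each matching pairs adjacent cubes along a single axis, and every cube holds $N$ items after each matching. The swaps of one matching are performed by a round trip between the two depots of each pair, which takes $O(\sigma/R_\sigma)$ operations. The total is $O(1/R_\sigma)$. One more operation puts the agents of each depot on the required sites. ∎

#### 4) Choice of Sentinels

Round the two uniform configurations to sites, obtaining $P^0$ and $P^3$. Let $b$ be the smallest dyadic number that is at least $4h/a$. Every $b$-cube contains an agent in each of these configurations.

Let $S_0$ consist of one agent from each $b$-cube in $P^0$, and let $S_2$ consist of one agent from each $b$-cube in $P^3$. Since $3b^{-D}\le M$, there is a set $S_1$ of $b^{-D}$ agents disjoint from $S_0\cup S_2$. In each $b$-cube choose a site used by neither $P^0$ nor $P^3$, which is possible by (6). Assign these sites to the agents of $S_1$.

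Obtain $P^1$ from $P^0$, and $P^2$ from $P^3$, by placing $S_1$ on the assigned sites. All four configurations have at most $C_0$ agents per $\eta$-cube. For $j=0,1,2$, the configurations $P^j$ and $P^{j+1}$ agree on $S_j$, and these agents meet every $b$-cube.

Apply the claim three times. The sentinels ensure that $\operatorname{cov}\le\sqrt D\,b\le Ch$ before every operation, so (7) holds throughout. The number of updates is $O(R_\sigma^{-1}\log^2M)=O(\tau\log^2M)$. This proves (a). ∎

#### 5) Proof of Corollary 1

The initial configuration is uniform, so a schedule with non-increasing cost satisfies $H\le Ch^2$. Theorem 2(b) gives the bound.

Algorithm 1 of [1] accepts an update only if $\|p_i'-\hat c_i\|\le\|p_i-\hat c_i\|$ for all $i$, where $\hat c_i$ is the centroid of $\mathbb W_{p,i}$ with respect to $\phi$. By the parallel axis theorem,
$$H(p')\le\sum_i\int_{\mathbb W_{p,i}}\|x-p_i'\|^2\phi(x)\,dx\le\sum_i\int_{\mathbb W_{p,i}}\|x-p_i\|^2\phi(x)\,dx=H(p).$$
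The cost is therefore non-increasing along its generating setpoints. ∎
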